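# Online Machine Covering on Uniform Machines: The Power of Amortized Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online machine covering on uniformly related machines, jobs are revealed one at a time and are distributed over $m$ machines of arbitrary speeds so that the smallest load is as large as possible. If assignments are final, no competitive ratio depending only on $m$ is achievable. We allow each arriving job to pay for the reassignment of $\mu$ times its own size, and show that it matters a great deal whether this budget can be saved.

If it can be saved (amortized migration) and jobs do not depart, we give a deterministic $(1+\varepsilon)$-competitive algorithm with $\mu=O(1/\varepsilon)$ that runs in polynomial time for each fixed $\varepsilon$. We prove that $\mu=\Omega(1/\varepsilon)$ is necessary, even with randomization. Moreover, every fixed $\mu>0$, however small, admits a constant competitive ratio. The best deterministic ratio is $1+\Theta(1/\mu)$ for $\mu\ge1$, and lies between $1/\mu$ and $O(\mu^{-1}\log(2/\mu))$ for $\mu<1$.

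If the budget cannot be saved, or if jobs may depart, no deterministic algorithm beats the ratio $m$ with a migration factor independent of the speeds and sizes. For arrivals with non-amortized migration, we nearly match this with the ratio $(1+1/\mu)m$.

## 1 Introduction

We study online machine covering on uniformly related machines with bounded migration (UCM for short). There are $m$ machines with known speeds $s_i>0$. Jobs with sizes $p_j>0$ are revealed one by one, and each must be given to a machine before the next one appears. The *work* of a machine is the total size of its jobs, and its *load* $\ell_i$ is its work divided by $s_i$. We want to maximize $\ell_{\min}=\min_i\ell_i$, which is also known as the Santa Claus objective. An algorithm is *$\rho$-competitive* if $\rho\,\ell_{\min}\ge\mathrm{OPT}$ after every arrival, where $\mathrm{OPT}$ is the offline optimum for the jobs seen so far.

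Earlier jobs may be reassigned, at a cost equal to their size per move. An algorithm has *non-amortized migration factor* $\mu$ if the arrival of a job $j$ causes cost at most $\mu p_j$. It has *amortized migration factor* $\mu$ if the total cost never exceeds $\mu$ times the total size that has arrived. Migration factors may not depend on speeds or job sizes. Unless stated otherwise, algorithms are deterministic and jobs never depart. For randomized algorithms, the input is fixed in advance and $\ell_{\min}$ is replaced by its expectation.

Our starting point is the work of Maack [10] on makespan minimization on uniform machines. He obtains the ratios $8/3+\varepsilon$ and $4+\varepsilon$ with amortized and non-amortized migration factor $O(1/\varepsilon)$, respectively. This raises two general questions about uniform machines. How close to the optimum can such moderate migration get? And is the advantage of amortization real? We answer both for the covering objective.

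**Literature Review.** Offline, machine covering has a PTAS on identical machines [13] and on uniform machines [2]. Online and without migration, the best deterministic ratio on identical machines is $m$ [13]. For uniform machines, Azar and Epstein [1] proved that no ratio depending only on $m$ is possible. They also showed that the best ratio is $m$ if either the optimum is known or the jobs arrive in non-increasing order, and that both assumptions together allow the ratio 2. With a reordering buffer, the best ratio is again $m$ [7].

Migration factors go back to Sanders, Sivadasan and Skutella [11], who gave a 2-competitive covering algorithm for identical machines with non-amortized factor 1. In the same setting, Gálvez, Soto and Verschae [8] reached $4/3+\varepsilon$ with factor $\tilde O(1/\varepsilon^3)$ and showed that constant factors cannot beat $17/16$. With amortization, Skutella and Verschae [12] obtained the ratio $1+\varepsilon$ on identical machines with factor $2^{O(\varepsilon^{-1}\log^2\varepsilon^{-1})}$, also when jobs depart. For the makespan, an exponential factor is necessary for deterministic non-amortized schemes [6].

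The closest work is due to Brinkop, Fischer and Jansen [5]. They treat both objectives on uniform machines, with departures and constant amortized migration. Their schemes incur an additive error of $O(\varepsilon p_{\max})$, where $p_{\max}$ is the largest job size, or else have a migration factor depending on parameters of the instance. An error of this kind can exceed all the work a slow machine should receive. We are not aware of any earlier constant competitive ratio for UCM with a constant migration factor.

**Results.** The following table summarizes our bounds on the deterministic competitive ratio.

| Model | Lower bound | Upper bound |
|---|---|---|
| amortized, $\mu\ge 1$ | $1+\Omega(1/\mu)$ | $1+O(1/\mu)$ |
| amortized, $0<\mu<1$ | $1/\mu$ | $O(\mu^{-1}\log(2/\mu))$ |
| non-amortized, $\mu>0$ | $m$ | $(1+1/\mu)\,m$ |
| amortized with departures, $\mu>0$ | $m$ | |

The main result is a $(1+\varepsilon)$-competitive algorithm with amortized migration factor $84/\varepsilon+30$ (Theorem 4). It allows arbitrary speeds and has no additive error. Its dependence on $\varepsilon$ is optimal, even among randomized algorithms (Theorem 11). The second result is that an arbitrarily small amortized factor already makes the competitive ratio constant (Theorem 9).

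Both results need amortization and the absence of departures (Theorem 12). In particular, the two notions of migration are separated by $1+\varepsilon$ versus $m$, whereas on identical machines both allow constant ratios. It also follows that deterministic covering schemes with departures need some relaxation, such as those in [5].

## 2 Algorithmic Framework

We assume $s_1\ge\dots\ge s_m$. The set of jobs that have arrived is $\mathcal J$, the newest one is $j^*$, and $p(A)=\sum_{j\in A}p_j$. Logarithms are binary, and a *power of two* may have a negative exponent. The *distance* between two schedules of $\mathcal J$ is the total size of the jobs that they assign differently.

A *demand vector* is a vector $d$ with $d_1\ge\dots\ge d_m>0$, and we write $|d|=\sum_i d_i$. A *cover* of $d$ consists of disjoint job sets $A_1,\dots,A_m$ with $p(A_i)\ge d_i$ for all $i$. Thus, a schedule of value $T>0$ is a cover of $(Ts_1,\dots,Ts_m)$.

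**Recomputing in Phases.** A standard way to use amortized migration is to recompute the solution whenever its value can be improved by some factor $\xi>1$; see [3, 10] for phases on uniform machines and [4] for a related framework for packing problems. The analysis is immediate if the total size is proportional to the objective value, because the costs then form a geometric series.

This proportionality fails for UCM. Every machine needs a job, so large jobs may have to sit on very slow machines. The total size can then be far larger than the total demand $T\sum_i s_i$. Moreover, jobs of negligible total size can trigger arbitrarily many phases.

**Ideas and Notation.** The total *demand* does grow geometrically from phase to phase. We therefore maintain a *base schedule* $\beta$ with two properties. It changes little when a job arrives, and every demand vector $d$ that has a cover can be satisfied at distance $O(|d|)$ from it. The base schedule itself may have a poor objective value. It depends only on the order of the speeds.

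The base schedule is defined by a *list* of the jobs. The job in position $k$ goes to machine $((k-1)\bmod m)+1$. In particular, position $i\le m$ belongs to machine $i$.

On arrival, each job $j$ receives a permanent *claim* $c_j\in(0,p_j]$, which entitles it to displace jobs of size less than $c_j$ from the list. A displaced job is reinserted using its own claim. Cascades in which jobs push out smaller ones are familiar from [11, 8], and geometric damping of such cascades is used in [10]. Here the claims control how well the list is sorted, and each of our three algorithms chooses them differently.

A *$(\lambda,\kappa)$-repair* is a polynomial-time procedure that receives the list, a demand vector $d$, and a cover of $d$. It returns a schedule at distance at most $\kappa|d|$ from $\beta$ in which each machine $i$ has work at least $d_i/\lambda$.

**The Framework.** The amortized algorithms are instances of Algorithm 1. Their parameters are a rule for the claims, a repair, a factor $\xi>1$, and an offline algorithm that finds a schedule of value at least $\mathrm{OPT}/\alpha$. By Azar and Epstein [2], such an algorithm exists with polynomial running time for every fixed $\alpha>1$. This is the only external result we use.

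> **Algorithm 1.** Initially, the list is empty and $T=0$. When $j^*$ arrives:
>
> 1. Fix the claim $c_{j^*}$ and set $j=j^*$.
> 2. While the list contains a job of size less than $c_j$: let $j'$ be the first such job, put $j$ in its position, and set $j=j'$.
> 3. Append $j$ to the list.
> 4. Assign $j^*$ to the machine $\beta(j^*)$.
> 5. Run the offline algorithm on $\mathcal J$, and let $v$ be the value of its schedule.
> 6. If $v>0$ and $v\ge\xi T$, start a new phase: set $T=v$ and switch to the schedule returned by the repair for $d=(Ts_1,\dots,Ts_m)$.

Steps 1–3 change only the list, and hence $\beta$. Actual migration takes place only in Step 6.

**First Results.** We begin with the properties of the list.

**Lemma 1.** *The following holds after each arrival.*

*(a) Every job in front of a job $j$ has size at least $c_j$.*

*(b) If $k$ jobs have claims at least $\tau$, then the first $k$ positions hold jobs of size at least $\tau$.*

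*(c) The jobs displaced during the insertion of $j^*$ have total size at most $2c_{j^*}$ if all claims are powers of two. They have total size at most $\frac{\gamma}{1-\gamma}p_{j^*}$ if $c_j=\gamma p_j$ for all $j$, where $\gamma\in(0,1)$.*

*Proof.* A job displaces only strictly smaller jobs. Hence, the insertion ends after at most $|\mathcal J|$ steps, and the size stored in a position never decreases. Statement (a) holds when $j$ is placed, and therefore for as long as $j$ stays in that position. For (b), apply (a) to the last of the $k$ jobs in the list.

If $j$ displaces $j'$, then $c_{j'}\le p_{j'}<c_j$. For powers of two this gives $c_{j'}\le c_j/2$, and in the other case it gives $p_{j'}<\gamma p_j$. Summing the geometric series proves (c). ∎

**Lemma 2.** *Suppose that all claims are powers of two and that a $(\lambda,\kappa)$-repair is used. Then Algorithm 1 is $\alpha\xi\lambda$-competitive, and its total migration at any time is at most*
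$$2\sum_{j\in\mathcal J}c_j+\frac{2\kappa\xi}{\xi-1}\,p(\mathcal J).$$

*Proof.* After each arrival we have $\mathrm{OPT}\le\alpha v\le\alpha\xi T$. Loads do not decrease within a phase, so $\ell_{\min}\ge T/\lambda$. This proves the ratio.

Let $\Phi$ be the distance between the actual schedule and $\beta$. It is initially zero, and Steps 1–4 increase it by at most $2c_{j^*}$ by Lemma 1(c). A switch in Step 6 costs at most $\Phi+\kappa|d|$ by the triangle inequality, and afterwards $\Phi\le\kappa|d|$. So the cost of the switch plus the change of $\Phi$ is at most $2\kappa|d|$.

The most recent demand vector has a cover and thus satisfies $|d|\le p(\mathcal J)$. Since $|d|$ grows by a factor of at least $\xi$ per phase, its sum over all phases is at most $\frac{\xi}{\xi-1}p(\mathcal J)$. ∎

## 3 Results

We now consider three rules for the claims and then turn to lower bounds.

### 3.1 First Amortized Approach

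For the ratio $1+\varepsilon$, one might expect that the list has to be sorted up to a factor of $1+\varepsilon$. In fact, a factor of two suffices, and the repair loses nothing. The reason is that the exact size of a job matters only on a machine whose demand is at least comparable to it, and all such jobs can be moved at cost $O(|d|)$. The remaining jobs of a cover each serve a machine alone, and jobs of similar size are interchangeable in that role.

Let the *class* of a job $j$ be the largest power of two that is at most $p_j$. We use the class as the claim $c_j$. By Lemma 1(a), the list is then sorted by non-increasing class.

**Lemma 3.** *For these claims there is a $(1,14)$-repair.*

*Proof.* Let $A_1,\dots,A_m$ be the given cover of $d$.

*Normalizing the cover.* For $i=1,\dots,m$ in this order, let $j$ be a largest job outside $A_1\cup\dots\cup A_{i-1}$, and proceed as follows.

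- If $c_j\ge d_i$, call $i$ *rich of class $c_j$*. If $j\in A_h$ for some $h>i$, replace $A_h$ by the current set $A_i$, which suffices because $d_h\le d_i$. In any case, then set $A_i=\{j\}$.
- Otherwise, call $i$ *poor*, and shrink $A_i$ to an inclusion-minimal set of total size at least $d_i$.

The result is again a cover. If $i$ is poor, all jobs in $A_i$ are smaller than $2d_i$. By minimality, $A_i$ either is a single job or consists of jobs smaller than $d_i$, and in both cases $p(A_i)<2d_i$. So the union $F$ of the sets of the poor machines satisfies $p(F)\le2|d|$.

*Locating the rich machines.* Fix a power of two $\tau$. Let $n_{>\tau}$ and $n_{\ge\tau}$ be the numbers of jobs of class greater than $\tau$ and at least $\tau$, respectively. Define $f_{>\tau}$ and $f_{\ge\tau}$ in the same way for the jobs in $F$. Let $u_\tau$ be the number of machines with demand greater than $\tau$. The jobs of class $\tau$ occupy exactly the positions
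$$P_\tau=\{n_{>\tau}+1,\dots,n_{\ge\tau}\}.$$
We claim that every rich machine $i$ of class $\tau$ satisfies
$$n_{>\tau}-f_{>\tau}<i\le n_{\ge\tau}+u_\tau.\tag{1}$$

Machine $i$ received a largest available job, so all jobs of class greater than $\tau$ lie in $A_1\cup\dots\cup A_{i-1}$. Those outside $F$ are on distinct rich machines, which gives the first inequality. The job of $i$ was also available to every machine $h\le i$. Hence, $h$ is either rich of class at least $\tau$, or poor with $d_h>\tau$. This gives the second inequality.

*The new schedule.* Starting from $\beta$, move each job of $F$ to its machine in the cover. Then consider the rich machines of each class $\tau$. If such a machine $i$ lies in $P_\tau$ and the job in position $i$ is not in $F$, then $i$ keeps this job. By (1), at most $f_{\ge\tau}+u_\tau$ rich machines of class $\tau$ remain. Give each of them its own job of class $\tau$ that is neither in $F$ nor kept in this way. There are enough such jobs, because the cover contains one job of class $\tau$ outside $F$ for each rich machine of that class. All other jobs stay where they are.

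Every demand is now met. Jobs of class $\tau$ are smaller than $2\tau$, so the distance from $\beta$ is at most
$$p(F)+\sum_\tau2\tau\,(f_{\ge\tau}+u_\tau)
=p(F)+\sum_{j\in F}\sum_{\tau\le c_j}2\tau+\sum_{i=1}^m\sum_{\tau<d_i}2\tau
\le5p(F)+4|d|\le14|d|.$$
∎

For $\varepsilon\in(0,1]$, choose $\alpha=\xi=1+\varepsilon/3$. By Lemma 2, the competitive ratio is at most $(1+\varepsilon/3)^2\le1+\varepsilon$. Since $c_j\le p_j$, the amortized migration factor is at most $2+28(1+3/\varepsilon)$. This proves the main result.

**Theorem 4.** *For each fixed $\varepsilon\in(0,1]$, UCM has a polynomial-time $(1+\varepsilon)$-competitive algorithm with amortized migration factor $84/\varepsilon+30$.*

### 3.2 Non-amortized Approach

Without amortization we cannot afford Step 6, since a tiny job may start a phase. Changes to the list, however, can be paid for immediately. We therefore run only Steps 1–3 and use $\beta$ as the actual schedule. The list then takes over the role that sorted arrivals play in [1] and that the buffer plays in [7].

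**Lemma 5.** *With claims $c_j=\gamma p_j$ for some $\gamma\in(0,1)$, the base schedule satisfies $\ell_{\min}\ge\gamma\,\mathrm{OPT}/m$.*

*Proof.* Let $p_{(k)}$ be the $k$-th largest size, with $p_{(k)}=0$ for $k>|\mathcal J|$, and fix a machine $i$. In an optimal schedule, one of the machines $1,\dots,i$ receives none of the $i-1$ largest jobs. Its speed is at least $s_i$, so $\sum_{k\ge i}p_{(k)}\ge s_i\,\mathrm{OPT}$.

By Lemma 1(b), the job in position $k$ has size at least $\gamma p_{(k)}$. Hence, the work of machine $i$ in $\beta$ is at least
$$\gamma\sum_{a\ge0}p_{(i+am)}\ge\frac\gamma m\sum_{k\ge i}p_{(k)}\ge\frac\gamma m\,s_i\,\mathrm{OPT}.$$
∎

For $\gamma=\mu/(1+\mu)$, Lemma 1(c) bounds the migration at each arrival by $\mu p_{j^*}$.

**Theorem 6.** *For each $\mu>0$, UCM has a polynomial-time $(1+1/\mu)m$-competitive algorithm with non-amortized migration factor $\mu$.*

### 3.3 Second Amortized Approach

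We return to amortized migration and aim for factors close to zero. Fix a power of two $K\ge2$. We want a ratio of $O(K)$ while moving only about a $1/K$ fraction of the total size. By Lemma 2, this calls for claims of about $p_j/K$ on average, so the list is sorted only up to a factor of about $K$. Two difficulties arise.

First, a machine that gets $K/2$ jobs of size $p$ in an optimal schedule needs work $\Omega(p)$ from us. Its position may hold a job of size $p/K$, and we cannot afford to move whole jobs to all machines that are short in this way. We therefore give a few jobs larger claims.

Second, a machine that gets many small jobs in an optimal schedule needs only a $1/K$ fraction of them. But taking these jobs leaves holes on other machines, and refilling a hole may require moving a job that is $K$ times larger. We will show that the holes of $K/2$ disjoint choices could be refilled simultaneously at total cost $|d|$. We then take the cheapest choice.

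For each power of two $\tau$, define the counter
$$z_\tau=\sum_{j\in\mathcal J:\ p_j\ge\tau}\min\Big\{1,\frac{p_j}{K\tau}\Big\}.$$
A job is *marked for $\tau$* if its arrival increases $\lfloor z_\tau\rfloor$. Exactly $\lfloor z_\tau\rfloor$ jobs are marked for $\tau$. A job $j$ is marked for every $\tau\le p_j/K$ and for no $\tau>p_j$, so only $\log K$ counters have to be evaluated on its arrival. Let $c_j$ be the largest $\tau$ for which $j$ is marked. Then $p_j/(2K)<c_j\le p_j$, and
$$\sum_{j}c_j\le\sum_\tau\tau z_\tau=\sum_j\sum_{\tau\le p_j}\min\{\tau,p_j/K\}\le\frac{2+\log K}{K}\,p(\mathcal J).\tag{2}$$

The repair uses a cover of a special form. The next lemma is a cruder version of the guarantee in [1] for sorted jobs and a known optimum. We include a proof for completeness.

**Lemma 7.** *Suppose that $d$ has a cover. Sort the jobs by non-increasing size. For $i=1,\dots,m$, let $B_i$ be the shortest prefix of the remaining jobs with $p(B_i)\ge d_i/4$. Then this procedure does not run out of jobs.*

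*Proof.* Let $A_1,\dots,A_m$ be a cover of $d$. Clearly $B_1$ exists. By induction, it suffices to find a cover of $(d_2,\dots,d_m)$ that avoids $B_1$.

Suppose that $B_1$ is a single job. If it lies in some $A_h$ with $h>1$, replace $A_h$ by $A_1$. Otherwise there is nothing to do.

If $B_1$ has several jobs, then $p(B_1)<d_1/2$. For $X=B_1\setminus A_1$ and $Y=A_1\setminus B_1$, we get $p(Y)\ge2p(B_1)-p(A_1\cap B_1)\ge2p(X)$. No job of $Y$ is larger than a job of $X$. We can therefore greedily choose disjoint subsets of $Y$, one of total size in $[p_x,2p_x)$ for each $x\in X$. Substitute them for the jobs of $X$ in $A_2,\dots,A_m$. ∎

**Lemma 8.** *For the claims defined by the counters there is a $(16K,3/K)$-repair.*

*Proof.* Let $e=d/4$, and let $B_1,\dots,B_m$ be as in Lemma 7. By construction,
$$p(B_i)<2e_i\quad\text{whenever $B_i$ contains a job smaller than }e_i.\tag{3}$$
Let $t_i$ be the largest power of two with $2Kt_i\le e_i$. Then $t_1\ge\dots\ge t_m$ and $t_i>d_i/(16K)$. We will give each machine $i$ work at least $t_i$. Note that the list has at least $m$ positions, since $d$ has a cover.

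*Fine and coarse machines.* Call $i$ *fine* if the jobs of $B_i$ that are smaller than $t_i$ have total size at least $e_i/2$, and *coarse* otherwise. Call $i$ *deficient* if the job in position $i$ is smaller than $t_i$.

No coarse machine is deficient. Indeed, if $i$ is coarse, the jobs of $B_i$ of size at least $t_i$ have total size more than $e_i/2\ge Kt_i$. For $h<i$, all jobs of $B_h$ then have size at least $t_i$, and $p(B_h)\ge e_i\ge Kt_i$. So each of $B_1,\dots,B_i$ contributes at least 1 to $z_{t_i}$. Hence, at least $i$ jobs have claims at least $t_i$, and Lemma 1(b) applies.

For each fine machine $i$, greedily form $K/2$ disjoint *bundles* from the jobs of $B_i$ that are smaller than $t_i$, each of total size in $[t_i,2t_i)$. This is possible because $Kt_i\le e_i/2$. Let $F$ be the set of all jobs in bundles. Then
$$p(F)\le|e|/2\qquad\text{and}\qquad|t|\le|e|/(2K)\le|e|/4.\tag{4}$$
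One bundle of each fine machine $i$ will be selected later. Until then, we represent it by a *token* of size $t_i$.

*Two matchings.* An *item* is a token or a job outside $F$, and $p_y$ denotes the size of an item $y$. We say that $y$ *serves* machine $h$ if $p_y\ge t_h$. We define two matchings between machines and items that serve them.

- In $M_0$, each deficient machine is matched to its token. Every other machine $h$ is matched to the job in position $h$, unless this job is in $F$. In that case $h$ is unmatched and is called a *hole*.
- In $M_1$, each fine machine is matched to its token, and each coarse machine $h$ is matched to a job of $B_h$ of size at least $t_h$.

Since $M_1$ matches all machines, the symmetric difference of the two matchings contains, for each hole $h_0$, a path
$$h_0,\ y_1,\ h_1,\ y_2,\ \dots,\ h_{k-1},\ y_k.$$
Here $y_{a+1}$ serves $h_a$, the pair $y_ah_a$ is in $M_0$ for $1\le a<k$, and $y_k$ is unmatched in $M_0$. These paths are vertex-disjoint. Deficient machines have the same partner in both matchings and lie on no path. So for $1\le a<k$, the item $y_a$ is the job in position $h_a$.

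As long as some $y_b$ serves some $h_a$ on the same path with $b\ge a+2$, delete everything between $h_a$ and $y_b$. This preserves the properties just listed. The *weight* of a path is the total size of its items after this shortening.

*Bounding the total weight.* Consider one path, and let $x\in F$ be the job in position $h_0$. Since $h_0$ is not deficient, $p_x\ge t_{h_0}$. For $0\le a\le k-2$, the shortening guarantees
$$t_{h_{a+1}}\le p_{y_{a+2}}<t_{h_a}.$$
The $t_h$ are powers of two, so they at least halve in each step. Hence, $y_2,\dots,y_k$ have total size at most $2t_{h_0}\le2p_x$. Over all paths, these items contribute at most $2p(F)$.

Now consider $y_1$. If $k\ge2$, then $t_{h_1}<t_{h_0}$, so $h_1>h_0$ and $y_1$ is behind $x$ in the list. If $k=1$, then $y_1$ is unmatched in $M_0$. It is then a token, the job in the position of a deficient machine, or a job in a position beyond $m$, which is again behind $x$. This leaves the following cases.

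- The item $y_1$ is a token or the job in the position of a deficient machine. Such items have total size at most $2|t|$.
- The item $y_1$ is a job behind $x$ with $p_{y_1}\le p_x$. Over all paths, these contribute at most $p(F)$.
- The item $y_1$ is a job behind $x$ with $p_{y_1}>p_x$. Let $i$ be the fine machine with $x\in B_i$. Since $y_1$ is larger than $x$, it lies in some $B_g$ with $g\le i$. By Lemma 1(a),
$$p_{y_1}<2Kc_{y_1}\le2Kp_x<2Kt_i\le e_i\le e_g.$$
So $p(B_g)<2e_g$ by (3). As the paths are disjoint, these items contribute at most $2|e|$.

By (4), the total weight of all paths is at most $3p(F)+2|t|+2|e|\le4|e|=|d|$.

*Selecting the bundles.* Charge the weight of each path to the bundle that contains its job $x$. For each fine machine, select the one of its $K/2$ bundles with the least charge, and let it replace the token. The paths charged to selected bundles have total weight at most $2|d|/K$. Augment $M_0$ along exactly these paths. Each remaining hole keeps the job in its position, which is large enough and belongs to no selected bundle.

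Now each machine $h$ has its own job or bundle of size at least $t_h$, and these are pairwise disjoint. Starting from $\beta$, move them to their machines and leave everything else in place. Only jobs on the augmented paths and in selected bundles move. So the distance from $\beta$ is at most $2|d|/K+2|t|\le3|d|/K$. ∎

Choose $\alpha=\xi=2$. By Lemma 2 and (2), the competitive ratio is at most $64K$ and the amortized migration factor is at most $(16+2\log K)/K$. For $\mu\in(0,1]$, this factor is at most $\mu$ once $K\ge32\mu^{-1}\log(2/\mu)$.

**Theorem 9.** *For each $\mu\in(0,1]$, UCM has a polynomial-time $O(\mu^{-1}\log(2/\mu))$-competitive algorithm with amortized migration factor $\mu$.*

### 3.4 Lower Bounds

The following bounds hold regardless of running time. To show that Theorem 4 is tight, we use geometric speeds and sizes, as is common in lower bounds for uniform machines (see, e.g., [9]). In the natural schedule for such an instance, each arrival shifts all large jobs by one machine. We have to rule out that an algorithm avoids this by topping up fast machines with small jobs.

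**Lemma 10.** *Let $\delta\in(0,1/2]$, $q=1-\delta$ and $L\in\mathbb N$, and let $m$ be sufficiently large in terms of $\delta$ and $L$. Consider speeds $s_i=q^i$ and jobs of sizes $q,q^2,\dots,q^n$ with $n\ge m$. In every schedule with $\ell_{\min}\ge1-\delta/3$, the job of size $q^i$ is on machine $i$ for all $i\le L$.*

*Proof.* The jobs other than the $m$ largest have total size at most $r=q^m/\delta$. Let $m\ge L$ be so large that $4r<\frac23\delta q^L$. Let $W_i\ge(1-\delta/3)s_i$ be the work of machine $i$.

For $x>0$, let $f(w)=\min\{w,x\}$. The difference $f(s_i)-f(W_i)$ is at most $\delta s_i/3$, and it can be positive only if $(1-\delta/3)s_i<x$. Summing a geometric series gives
$$\sum_i\big(f(s_i)-f(W_i)\big)\le\frac{x}{3-\delta}\le\frac x2.$$
Since $\sum_jf(p_j)\le\sum_if(s_i)+r$, it follows that
$$\sum_{i=1}^m\Big(\sum_{j\text{ on }i}f(p_j)-f(W_i)\Big)\le\frac x2+r.\tag{5}$$
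Each of the $m$ terms is non-negative, because $f$ is subadditive.

Suppose that the jobs of some machine are split into two parts of total sizes $0<x\le x'$. For this $x$, the term of that machine in (5) is at least $f(x)+f(x')-f(x+x')=x$. Hence $x\le2r$. In other words, every such split has a part of total size at most $2r$.

Now let $i\le L$, so that $W_i>4r$. Add up the jobs of machine $i$ in any order, and consider the job with which the sum first exceeds $2r$. The jobs before it have total size at most $2r$, and so do the jobs after it. Its size is therefore at least $W_i-4r>q^{i+1}$. So each machine $i\le L$ holds one of the $i$ largest jobs, and the claim follows by induction on $i$. ∎

Consider a possibly randomized $(1+\varepsilon)$-competitive algorithm with $\varepsilon\le1/24$. Set $\delta=12\varepsilon$, choose $L$ with $q^{L-1}\le1/2$, and take the machines of Lemma 10. Release $2m$ jobs, where the $n$-th job has size $q^{-n}$.

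After $n\ge m$ arrivals, the instance is a scaled copy of the one in Lemma 10, whose optimum is at least 1. By Markov's inequality applied to $\mathrm{OPT}-\ell_{\min}$, we have $\ell_{\min}\ge(1-4\varepsilon)\mathrm{OPT}$ with probability at least $3/4$. So for each $n>m$, with probability at least $1/2$, the lemma applies both before and after the $n$-th arrival. In that event, the $L-1$ largest old jobs all change their machine, at a cost of
$$(q+\dots+q^{L-1})\,q^{-n}\ge\frac{q^{-n}}{4\delta}.$$
The last $m$ jobs make up at least half of the total size. Hence, the expected total cost is at least $p(\mathcal J)/(16\delta)$.

**Theorem 11.** *For $\varepsilon\in(0,1/24]$, every algorithm for UCM that is $(1+\varepsilon)$-competitive for all $m$ has amortized migration factor at least $1/(192\varepsilon)$. This also holds for randomized algorithms whose migration is bounded only in expectation.*

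The remaining bounds all come from one instance, in the spirit of the lower bounds of $m$ in [1, 7]. Machine 1 has speed 1, and the other $m-1\ge1$ machines have a speed $\eta\le1/m$ that will tend to zero. First $m$ jobs of size 1 arrive, and then $m-1$ *tiny* jobs of size $m\eta$. After $h-1$ tiny jobs we have $\mathrm{OPT}\ge h$, since machine 1 can take $h$ unit jobs while every other machine takes one of the remaining jobs. Before the tiny jobs arrive, a deterministic algorithm with a finite ratio $\rho$ must have exactly one unit job on each machine.

*Small amortized factors.* At the end, machine 1 has work at most $1+\mu(m+m^2\eta)+m^2\eta$. Letting $\eta\to0$ gives $\rho\ge m/(1+\mu m)$.

*Non-amortized migration.* If $\mu m\eta<1$, no unit job can move once the tiny jobs start to arrive. A deterministic algorithm thus ends with $\ell_1\le1+m^2\eta$, and $\eta\to0$ gives $\rho\ge m$.

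For a randomized algorithm, let $X$ be the number of unit jobs on machine 1 after the first $m$ arrivals, and let $G(h)=\mathbb E[X\cdot\mathbf 1_{X\le h}]$. If $X>h$, some machine is still empty after $h-1$ tiny jobs. Hence $G(h)+m^2\eta\ge h/\rho$ for $1\le h\le m$. With $H_m=\sum_{h=1}^m1/h$, we obtain
$$1\ge\sum_{h=1}^m\frac{G(h)-G(h-1)}h=\sum_{h=1}^{m-1}\frac{G(h)}{h(h+1)}+\frac{G(m)}m\ge H_m\Big(\frac1\rho-m^2\eta\Big),$$
and $\eta\to0$ gives $\rho\ge H_m$.

*Departures.* Suppose that jobs may depart, that a departure adds to the amortized budget just as an arrival does, and that the ratio must hold at all times for the jobs present. Assume $\rho<m$, and choose $\eta$ with $(1+m^2\eta)\rho<m$ and $2\mu m^2\eta\le1/2$. Let the tiny jobs arrive and depart in repeated rounds. Machine 1 must hold exactly one unit job when they are all absent, and at least two when they are all present. So each round costs at least 1 and adds at most $1/2$ to the budget, which eventually runs out.

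**Theorem 12.** *Let $m\ge2$ and $\mu>0$. Suppose that an algorithm is $\rho$-competitive with migration factor $\mu$ for all speed vectors on $m$ machines.*

*(a) If it is deterministic and migration is amortized, then $\rho\ge m/(1+\mu m)$.*

*(b) If migration is non-amortized, then $\rho\ge m$ for a deterministic algorithm, and $\rho\ge H_m$ for a randomized algorithm that respects the migration bound in every run.*

*(c) If it is deterministic and jobs may depart, then $\rho\ge m$, even with amortized migration.*

Finally, let $\rho(\mu)$ be the infimum of the ratios that deterministic algorithms for UCM achieve for all $m$ with amortized migration factor $\mu$. For $\mu\ge1$, Theorem 11 gives $\rho(\mu)\ge1+1/(192\mu)$. Theorem 4 gives $\rho(\mu)\le1+114/\mu$ for $\mu\ge114$, and Theorem 9 gives $\rho(\mu)=O(1)$ for $1\le\mu\le114$. For $\mu<1$, we combine Theorem 9 with Theorem 12(a) and let $m\to\infty$.

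**Corollary 13.** *For $\mu\ge1$ we have $\rho(\mu)=1+\Theta(1/\mu)$. For $0<\mu<1$ we have $1/\mu\le\rho(\mu)\le O(\mu^{-1}\log(2/\mu))$.*

## 4 Conclusion

For covering uniform machines with arriving jobs, the trade-off between the competitive ratio and amortized migration is now known up to constants for $\mu\ge1$. For $\mu\to0$, a logarithmic gap remains. It arises only from the claims in (2), since the repair itself costs $O(1/K)$, and we do not know whether it can be closed. We also leave open the best randomized ratio with non-amortized migration, which for fixed $\mu$ lies between $H_m$ and $O(m)$.

Our phases rely on the fact that an arrival never harms a covering solution, so the approach does not answer the makespan questions raised in [10]. Lemma 3, however, holds for arbitrary sorted demands and makes no reference to an objective function. It may therefore be useful for other objectives that are maximized and increase with the loads.

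## References

1. Y. Azar and L. Epstein. On-line machine covering. *Proc. ESA*, LNCS 1284, 1997.
2. Y. Azar and L. Epstein. Approximation schemes for covering and scheduling on related machines. *Proc. APPROX*, LNCS 1444, 1998.
3. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line load balancing with applications to machine scheduling and virtual circuit routing. *Proc. STOC*, 1993.
4. S. Berndt, V. Dreismann, K. Grage, K. Jansen, and I. Knof. Robust online algorithms for certain dynamic packing problems. *Proc. WAOA*, 2019.
5. H. Brinkop, D. Fischer, and K. Jansen. Robust scheduling on uniform machines: New results using relaxed approximation guarantees. Preprint, 2025.
6. M. A. Deppert, D. Fischer, C. Mathwieser, and J. Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324, 2026.
7. L. Epstein, A. Levin, and R. van Stee. Max-min online allocations with a reordering buffer. *SIAM J. Discrete Math.* 25(3), 2011.
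8. W. Gálvez, J. A. Soto, and J. Verschae. Symmetry exploitation for online machine covering with bounded migration. *ACM Trans. Algorithms* 16(4), 2020.
9. T. Ebenlendr and J. Sgall. A lower bound on deterministic online algorithms for scheduling on related machines without preemption. *Theory Comput. Syst.* 56(1), 2015.
10. M. Maack. Online load balancing on uniform machines with limited migration. arXiv:2209.00565, 2022.
11. P. Sanders, N. Sivadasan, and M. Skutella. Online scheduling with bounded migration. *Math. Oper. Res.* 34(2), 2009.
12. M. Skutella and J. Verschae. Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. *Math. Oper. Res.* 41(3), 2016.
13. G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Oper. Res. Lett.* 20(4), 1997.
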